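\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[left=1.4in,right=1.4in,top=1in,bottom=1in]{geometry}
\def\E{{\mathbb E}}
\def\se{{\mathrm{se}}}
\newtheorem{theorem}{Theorem}
\newtheorem{Assumption}[theorem]{\sc Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sharp efficiency bounds for the unification of many equal-tailed confidence intervals in meta-analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Huang, Dai and Wei combine confidence intervals from $K$ studies of size at least $n$ under the condition $K/n\to0$. We ask what any method can achieve beyond that condition. The studies are independent, their standardised midpoints have Edgeworth expansions, and their standard errors are asymptotically $\sigma_i/\sqrt n$, where the $\sigma_i$ are equal or have a continuous positive limiting density on a bounded range away from zero. In the fixed-effect model with equal-tailed intervals, for each odd $j$ and $n^j\ll K\ll n^{j+2}$, the minimax asymptotic variance is
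\[
\frac{1}{nK(\E\,\sigma^{-1})^2}\sum_{k\le 3j,\ k\text{ odd}}\frac{H_{k-1}(z)^2}{k!},
\]
where $H_k$ is the Hermite polynomial and $z$ is the normal critical value of the reported level. The lower bound holds for studies with exact intervals, and an empirical likelihood interval attains it. For 95\% intervals of equal width, the share of information retained falls to 0.426 once $K\gg n$, and then falls at every odd power of $n$ towards 0.273. With non-parametric random effects whose variance $\tau^2$ is bounded and at least of order $1/n$, and $z\ne1$, the worst-case threshold for inference at the usual rate is $K\asymp n^2\tau^2$, even for exact intervals.

\medskip\noindent
\textit{Key words:} Confidence interval; Edgeworth expansion; Empirical likelihood; Meta-analysis; Minimax lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

A meta-analysis pools the findings of several studies to learn about an overall effect $\theta$. Study $i$ $(i=1,\dots,K)$ has true effect
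\begin{equation}\label{eq:model}
\theta_i=\theta+\xi_i,\qquad \xi_i\sim G,
\end{equation}
where $G$ has mean zero and variance $\tau^2$. The fixed-effect model is the case $\tau=0$. \citet{liang} consider the situation in which each study supplies only a $1-\alpha$ confidence interval $[L_i,U_i]$ for $\theta_i$, with no point estimate or standard error. They apply empirical likelihood (EL) to two estimating equations, one expressing approximate symmetry of the intervals and the other their coverage. Their central condition is $K/n\to0$, where $n$ is the smallest study size.

Conditions of this kind arise because bias does not average out. They have been studied for averages of estimators by \citet{rosenblatt}, and for averages with estimated weights, with or without heterogeneity, by \citet{guerre}. \citet{zou} instead widen the pooled interval to allow for a bounded bias. In physics, \citet{schmelling} and \citet{barlow} combine asymmetric error bars using a point estimate and a working model for the asymmetry. The efficiency of arbitrary procedures based on the endpoints is not the subject of these papers.

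Bias can be avoided when the studies are exact. One may combine whole confidence distributions \citep{singh,xie}, or count the one-sided intervals that miss a candidate value \citep{tian}. The first approach needs more than two endpoints. The second, used at a single level, has the efficiency of the average of two symmetric sample quantiles \citep{mosteller}, which is 0.273 for 95\% intervals of equal width. Thus the midpoints are efficient but need $K\ll n$, while the counts allow any $K$ but discard most of the information. We know of no earlier result which says how much of this loss is necessary.

The aim of this paper is to answer that question, under the regularity assumptions of Section~\ref{sec:main}. In the fixed-effect model with equal tails, the symmetry equation and a signed form of the coverage equation are the two ends of one sequence of estimating equations. For odd $j$, the member of degree $3j$ is minimax among all procedures, including the constant, on the range $n^j\ll K\ll n^{j+2}$. The bound involves $(\E\,\sigma^{-1})^2$ in place of the familiar $\E\,\sigma^{-2}$. Hence the inverse-width weights of \citet{liang}, which are inefficient for unequal widths when $K\ll n$, become the optimal weights for continuously spread widths when $K\gg n$. With non-parametric random effects of the same order as the standard errors, by contrast, their condition cannot be improved in order, except possibly at one confidence level.

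Making an estimating function orthogonal to successive terms of an expansion is an established way to reduce incidental parameter bias \citep{waterman,bonhomme}, and our upper bound uses that idea. The main work is in the converse. We show that ordinary studies with exact intervals generate every distortion which this orthogonality guards against.

Section~\ref{sec:eq} introduces the estimating equations and the studies used in the lower bounds. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates the bound, and Section~\ref{sec:disc} is a discussion. The proofs are in Appendix~\ref{app}.

\section{Meta-analysis based on symmetry and on coverage}\label{sec:eq}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $Z\sim\mathcal N(0,1)$. Fix $0<\alpha<1$ and a target level $1-\beta>1/2$. Put $z=\Phi^{-1}(1-\alpha/2)$, $z_*=\Phi^{-1}(1-\beta/2)$ and $\epsilon=n^{-1/2}$. Limits are taken as $n\to\infty$ and $K=K_n\to\infty$, and $a\ll b$ means $a/b\to0$. Define
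\[
M_i=\frac{L_i+U_i}{2},\qquad S_i=\frac{\sqrt n\,(U_i-L_i)}{2z},\qquad
W_i(\vartheta)=\frac{\sqrt n\,(M_i-\vartheta)}{S_i},\qquad T_i=W_i(\theta_i).
\]
The function $W_i$ is the symmetry estimating function of \citet{liang}. Interval $i$ lies above $\theta_i$ when $T_i>z$ and below it when $T_i<-z$. The signed form of their coverage indicator is therefore
\[
\psi_\infty(t)=\frac{I\{t>z\}-I\{t<-z\}}{2\phi(z)}.
\]
Let $H_k=(-1)^k\phi^{(k)}/\phi$. For odd $k$ we have $\E\,\psi_\infty(Z)H_k(Z)=H_{k-1}(z)$. For odd $d$, the projection of $\psi_\infty$ in $L^2(\phi)$ on the polynomials of degree at most $d$, and its variance, are thus
\begin{equation}\label{eq:psi}
\psi_d(t)=\sum_{k\le d,\ k\text{ odd}}\frac{H_{k-1}(z)}{k!}H_k(t),\qquad
v_d=\sum_{k\le d,\ k\text{ odd}}\frac{H_{k-1}(z)^2}{k!}.
\end{equation}
Here $\psi_1(t)=t$ gives the symmetry equation, $\E\,\psi_d'(Z)=\E\,Z\psi_d(Z)=1$, and $v_d\uparrow v_\infty=\alpha/\{4\phi(z)^2\}$.

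The lower bounds use two kinds of study, which we call \emph{elementary}. Each has $n$ independent, identically distributed observations with mean $\theta_i$. Each reports an interval which misses $\theta_i$ on either side with probability exactly $\alpha/2$. The study knows its own sampling model, but the meta-analyst does not.

\begin{itemize}
\item \emph{Location studies.} Call a law $F$ admissible if it has mean 0, variance 1, all moments, and a positive bounded density with finite Fisher information. Let $e_k\sim F$ and $X=\sqrt n\,\bar e$. Let $x_-<x_+$ be the $\alpha/2$ and $1-\alpha/2$ quantiles of $X$, and put $a=(x_+-x_-)/(2z)$ and $b=(x_++x_-)/2$. The study observes $y_k=\theta_i+\sigma e_k/a$ and reports $[\bar y-\epsilon\sigma x_+/a,\ \bar y-\epsilon\sigma x_-/a]$. Then
\begin{equation}\label{eq:loc}
S=\sigma,\qquad T=(X-b)/a.
\end{equation}
\item \emph{Log-normal studies.} The study observes $y_k=y_0+(\theta_i-y_0)e^{N_k-1/2}$, with $N_k\sim\mathcal N(0,1)$ and a known origin $y_0\ne\theta_i$. It back-transforms the normal interval for the mean of $\log|y_k-y_0|+1/2$. The endpoints are $y_0+(\theta_i-y_0)e^{\epsilon(Z\pm z)}$, where $Z=\sqrt n\,\bar N$. With $\sigma=|\theta_i-y_0|\sinh(z\epsilon)/(z\epsilon)$,
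\begin{equation}\label{eq:logn}
S=\sigma e^{\epsilon Z},\qquad T=\pm z\,\frac{\cosh(z\epsilon)-e^{-\epsilon Z}}{\sinh(z\epsilon)},
\end{equation}
where the sign is that of $\theta_i-y_0$.
\end{itemize}

Write $\kappa_r$ for the cumulants of $F$. The Cornish--Fisher expansion gives
\begin{equation}\label{eq:cf}
b=\epsilon\kappa_3(z^2-1)/6+O(\epsilon^2),\qquad a=1+O(\epsilon^2).
\end{equation}
So the symmetry equation generally has a bias of order $n^{-1/2}$ even when the intervals are exact.

\section{Efficiency bounds for non-parametric meta-analysis}\label{sec:main}

We first list the assumptions. The positive constants $B_0,B_1,\dots$ do not depend on $i$ or $n$, and our procedures do not use their values.

\begin{Assumption}\label{a:ind}
\textbf{Independence.} The pairs $(T_i,S_i)$ and the effects $\xi_i$, $i=1,\dots,K$, are mutually independent.
\end{Assumption}

\begin{Assumption}\label{a:edge}
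\textbf{Edgeworth Expansion.} For every $m\ge0$,
\[
\sup_x\Big|P(T_i\le x)-\int_{-\infty}^x\phi(t)\Big\{1+\sum_{l=1}^m\epsilon^lq_{il}(t)\Big\}dt\Big|\le B_m\epsilon^{m+1}.
\]
Here $q_{il}$ is a polynomial of degree at most $3l$ with the parity of $l$. Its coefficients may depend on $n$ and are bounded by $B_l$.
\end{Assumption}

\begin{Assumption}\label{a:width}
\textbf{Stable Widths.} There are numbers $\sigma_i\in[1/B_0,B_0]$ such that $\E(\sigma_i/S_i-1)^4\le B_0n^{-2}$. Their empirical distribution function is uniformly within $K^{-1/4}$ of a fixed distribution function $\Gamma$.
\end{Assumption}

Assumption~\ref{a:edge} is the usual form of expansion for a smooth function of sample means \citep[Chapter~2]{hall}. It allows each study its own population, interval method and size $n_i\ge n$. We put $\mu_r=\int\sigma^{-r}d\Gamma(\sigma)$. We call $\Gamma$ \emph{regular} if it is a point mass, or if $\log\sigma$ has a density that is continuous and positive on a bounded open interval and zero elsewhere.

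The last assumption measures how nearly equal the two tails are.

\begin{Assumption}\label{a:tail}
\textbf{Tail Balance of Order $s$.} For an odd integer $s\ge1$,
\[
|P(\theta_i<L_i)-P(\theta_i>U_i)|\le B_0n^{-s/2}.
\]
We write $s=\infty$ if the two probabilities are equal.
\end{Assumption}

The case $s=1$ follows from Assumption~\ref{a:edge}, up to the constant, and corresponds to the accuracy assumed by \citet{liang}. The case $s=3$ is typical of second-order accurate methods such as the bootstrap-$t$, because even terms cancel between the tails. Exact equal-tailed intervals have $s=\infty$. We verify the assumptions only for the studies used in our lower bounds.

Let $\mathcal P_n(s)$ be the class of fixed-effect models, with arbitrary $\theta$, that satisfy Assumptions~\ref{a:ind}--\ref{a:tail}. A confidence set is \emph{valid} on a class if the lower limit of its smallest coverage probability is at least $1-\beta$. Put
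\[
\se_d=\Big(\frac{v_d}{nK\mu_1^2}\Big)^{1/2}.
\]
The main result is the following lower bound.

\begin{theorem}\label{t:lower}
Let $j\ge1$ be odd, let $K\gg n^j$ and let $\Gamma$ be regular. Suppose that the constants $B_m$ are sufficiently large, depending only on $m,j,\alpha$ and $\Gamma$. Let $\mathcal E_n$ consist of the members of $\mathcal P_n(\infty)$ whose studies are all elementary. Then, for every estimator $\hat\theta$ based on the $K$ intervals and every $x>0$,
\[
\limsup_{n\to\infty}\ \inf_{P\in\mathcal E_n}P\big(|\hat\theta-\theta|\le x\,\se_{3j}\big)\le2\Phi(x)-1.
\]
In particular, if a confidence set is valid on $\mathcal E_n$ and has diameter at most $2x\,\se_{3j}$ with probability tending to one uniformly on $\mathcal E_n$, then $x\ge z_*$.
\end{theorem}

\subsection{Fixed-effect meta-analysis}

To attain the bound we apply EL to $\psi_{3j}$. A polynomial is unbounded and may have distant roots, so we truncate and localise. Let $\chi$ be a smooth even function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$, and put $\psi(t)=\psi_{3j}(t)\chi(t/\log n)$. Define
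\[
\mathcal R(\vartheta)=\sup\Big\{\prod_{i=1}^KKp_i:\ p_i\ge0,\ \sum_{i=1}^Kp_i=1,\ \sum_{i=1}^Kp_i\,\psi(W_i(\vartheta))=0\Big\},
\]
with value 0 if the constraints cannot be met. With $\tilde\theta$ the median of the midpoints, let
\[
\mathcal C_j=\{\vartheta:\ |\vartheta-\tilde\theta|\le\epsilon/\log n,\ \ -2\log\mathcal R(\vartheta)\le z_*^2\}.
\]

\begin{theorem}\label{t:upper}
Let $j\ge1$ be odd, $s\ge j+2$ and $n\le K\ll n^{j+2}$. For any $\Gamma$ and any constants $B_m$, uniformly on $\mathcal P_n(s)$,
\[
P(\theta\in\mathcal C_j)\to1-\beta,\qquad \operatorname{diam}(\mathcal C_j)/\se_{3j}\to2z_*\ \text{ in probability}.
\]
\end{theorem}

For regular $\Gamma$ and $s\ge j+2$, Theorems~\ref{t:lower} and~\ref{t:upper} match throughout $n^j\ll K\ll n^{j+2}$. The next proposition describes the ends of this sequence of ranges. Its arguments are standard, and part (b) uses the counting method mentioned in Section~\ref{sec:intro}.

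\begin{proposition}\label{p:ends}
Consider a sequence of models in $\mathcal P_n(s)$.
\begin{itemize}
\item[(a)] If $K\ll n$, then $\hat\theta=\sum S_i^{-2}M_i/\sum S_i^{-2}$ satisfies $\sqrt{nK\mu_2}\,(\hat\theta-\theta)\to\mathcal N(0,1)$ in distribution, as does the efficient estimator for Gaussian studies with known variances.
\item[(b)] Let $s=\infty$. Suppose that $\sqrt n(L_i-\theta)$ and $\sqrt n(U_i-\theta)$ have densities which equal $\phi(z)/\sigma_i+o(1)$ at $x_n$, uniformly in $i$, whenever $x_n\to0$. Then, at any growth rate of $K$, the interval
\[
\Big\{\vartheta:\Big|\sum_i\psi_\infty(W_i(\vartheta))\Big|\le z_*\sqrt{Kv_\infty}\Big\}
\]
has limiting coverage $1-\beta$ and length $\{2z_*+o_P(1)\}\se_\infty$.
\item[(c)] Let $s<\infty$ and let the $B_m$ be sufficiently large. There are $c>0$ and models in $\mathcal P_n(s)$ under which every set valid on $\mathcal P_n(s)$ has diameter at least $cn^{-(s+1)/2}$, with probability at least $1-2\beta-o(1)$. Hence the rate $(nK)^{-1/2}$ is unattainable when $K\gg n^s$.
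\end{itemize}
\end{proposition}

If $K$ grows faster than every power of $n$, Theorem~\ref{t:lower} applies for all $j$, and the studies in its proof satisfy the density condition in (b). Since $v_{3j}\uparrow v_\infty$, for regular $\Gamma$ no procedure improves on the constant in (b) for all choices of the $B_m$.

\subsection{Random-effects meta-analysis}

\citet{liang} observe that their coverage equation is biased under random effects. The next theorem shows that, in the worst case, no other use of exact coverage extends the range of their symmetry equation.

\begin{theorem}\label{t:re}
Consider model \eqref{eq:model} with $c_0/n\le\tau^2\le1/c_0$ for a fixed $c_0>0$.
\begin{itemize}
\item[(a)] Suppose that Assumptions~\ref{a:ind}--\ref{a:width} hold, $\E\,\xi_i^4\le B_0\tau^4$ and $K\ll n^2\tau^2$. Then the EL interval based on $W_i(\vartheta)$ has limiting coverage $1-\beta$ and length $O_P(\tau/\sqrt K)$.
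\item[(b)] Suppose that $z\ne1$. There is $c>0$ such that, for large $n$, two models whose overall effects differ by at least $c/n$ give exactly the same law to the reported intervals, for every $K$. In both, all studies are location studies with $S_i=1$, and $G$ has variance $\tau^2\{1+O(1/n)\}$ and kurtosis tending to 3. Hence no set valid in both has diameter $O_P(\tau/\sqrt K)$ when $K\gg n^2\tau^2$.
\end{itemize}
\end{theorem}

When the between-study and within-study variances are comparable, $n^2\tau^2$ is of order $n$. This is the condition of \citet{liang}.

\section{Numerical values}\label{sec:num}

Relative to Gaussian studies with known variances, the best attainable efficiency in the fixed-effect model is $(\mu_1^2/\mu_2)/v_{3j}$. The first factor reflects unequal widths. Table~\ref{tab} gives the second, computed from \eqref{eq:psi}.

\begin{table}[htb]
\centering
\caption{The efficiency factor $1/v_d$ for equal-tailed intervals.}\label{tab}
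\begin{tabular}{lcccc}
\toprule
Reported level & $n\ll K\ll n^3$ & $n^3\ll K\ll n^5$ & $n^5\ll K\ll n^7$ & Limit\\
 & $d=3$ & $d=9$ & $d=15$ & $d=\infty$\\
\midrule
95\% & 0.426 & 0.367 & 0.334 & 0.273\\
90\% & 0.673 & 0.546 & 0.509 & 0.425\\
68.3\% $(z=1)$ & 1.000 & 0.883 & 0.827 & 0.738\\
\bottomrule
\end{tabular}
\end{table}

On the first range the optimal estimating function is $W+(z^2-1)(W^3-3W)/6$, and the factor is $6/\{6+(z^2-1)^2\}$. For 95\% intervals this lengthens the pooled interval by 53\%, against 91\% for counting misses. Every later step is a strict loss, because $H_k$ and $H_{k+2}$ have no common non-zero root.

\section{Discussion}\label{sec:disc}

Three features decide whether the condition $K/n\to0$ can be relaxed. The balance of the tails determines how large $K$ may be. The reported level and the spread of the widths determine the cost. Non-parametric heterogeneity of the order of the standard errors restores the original condition.

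The factor $v_{3j}$ is a cost of omitting the point estimate. When $\Gamma$ is a point mass, the proof of Theorem~\ref{t:lower} uses only location studies. The average of their sample means would have variance $\{1+o(1)\}\sigma^2/(nK)$ for every $K$.

The results are asymptotic and concern the worst case, and the first range is the one most likely to arise in practice. We have not found the constants in the windows $K\asymp n^j$. A meta-analyst who knows that all studies used one particular interval formula faces a smaller model, to which Theorem~\ref{t:lower} need not apply. The same is true if the $\sigma_i$ fall into a few separated groups, since $\Gamma$ is then not regular.

\appendix
\section{Proofs}\label{app}

The letter $C$ denotes constants that do not depend on $n$ or $K$.

\subsection{Expansions for elementary studies}

For a monomial $\pi=\kappa_{r_1}\cdots\kappa_{r_k}$ in the cumulants of order at least three, define its weight $w(\pi)=\sum(r_i-2)$ and its degree $|\pi|=\sum r_i\le3w(\pi)$. Write $\pi(F)$ for its value at $F$. We use the classical Edgeworth expansion \citep[Chapters VI and VII]{petrov}. For admissible $F$ and each $m$, the density of $X$ is
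\[
\phi(x)\Big\{1+\sum_{1\le w(\pi)\le m}\epsilon^{w(\pi)}\pi(F)\,c_\pi H_{|\pi|}(x)\Big\}+O(\epsilon^{m+1})
\]
uniformly in $x$, with universal constants $c_\pi>0$. The distribution function has the integrated expansion, with a uniform error of the same order.

\begin{lemma}\label{l:loc}
In a location study, the density $f_F$ of $T$ satisfies
\begin{equation}\label{eq:fF}
f_F(t)=\phi(t)\Big\{1+\sum_{1\le w(\pi)\le m}\epsilon^{w(\pi)}\pi(F)\,q_\pi(t)\Big\}+O(\epsilon^{m+1})
\end{equation}
uniformly in $t$, and the distribution function has the integrated expansion. The polynomial $q_\pi$ depends only on $\pi$ and $z$, has degree exactly $|\pi|$, and has the parity of $w(\pi)$.
\end{lemma}

\begin{proof}
Invert the expansion of the distribution function of $X$ at $\pm z$. This expresses $b$ and $a-1$ as asymptotic power series, without constant terms, in the variables $\epsilon^{r-2}\kappa_r$. The coefficients depend only on $z$.

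The density of $T$ is $a$ times the density of $X$ at $b+at$. Taylor expansion in $b$ and $a-1$ gives \eqref{eq:fF}. The remainder is uniform because each $\phi H_k$ and its derivatives decrease rapidly. The distribution function is treated in the same way.

Each factor $b$ or $a-1$ in this Taylor expansion raises the degree in $t$ by at most two, and raises the degree of the cumulant monomial by at least three. Hence $q_\pi$ equals $c_\pi H_{|\pi|}$ plus terms of lower degree. Finally, reflection changes $T$ to $-T$ and $\kappa_r$ to $(-1)^r\kappa_r$, which gives the parity.
\end{proof}

Let $\mathcal V_d$ be the space of odd polynomials $q$ of degree at most $d$ with $\int_z^\infty q\phi=0$. Equivalently, $\E\,q(Z)\psi_d(Z)=0$. Its dimension is $(d-1)/2$. The next lemma says that location studies generate all of $\mathcal V_{3j}$.

\begin{lemma}\label{l:span}
For odd $j$ there are admissible laws $F_1,\dots,F_N$ with the following property. For each $q\in\mathcal V_{3j}$ there are numbers $\lambda_\nu(q)=O(n^{j/2})$ such that, for every fixed $A$,
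\[
\Big|\sum_{\nu=1}^N\lambda_\nu(q)\{f_{F_\nu}(t)-f_{F_\nu}(-t)\}-q(t)\phi(t)\Big|\le C\epsilon(1+|t|)^C\phi(t)\quad\text{if }t^2\le A\log n.
\]
\end{lemma}

\begin{proof}
Choose smooth compactly supported functions $\varphi_3,\dots,\varphi_{j+2}$ with $\int x^k\varphi_r(x)dx=I\{k=r\}$ for $0\le k\le j+2$. For small $\gamma_r$, the density $\phi+\sum\gamma_r\varphi_r$ is admissible, and its cumulants $(\kappa_3,\dots,\kappa_{j+2})$ fill an open set. The monomials of weights $1,\dots,j$ are therefore linearly independent functions of $F$. So there are $F_1,\dots,F_N$ and constants $\gamma_{\pi\nu}$ with
\begin{equation}\label{eq:dual}
\sum_\nu\gamma_{\pi\nu}\,\pi'(F_\nu)=I\{\pi'=\pi\},\qquad 1\le w(\pi),w(\pi')\le j.
\end{equation}

Since $P(T\le z)=\Phi(z)$ for all $n$ and $F$, linear independence also gives $\int_{-\infty}^zq_\pi\phi=0$ when $w(\pi)\le j$. Thus $q_\pi\in\mathcal V_{3j}$ for every $\pi$ of odd weight at most $j$. Among these monomials are
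\[
\kappa_3,\qquad\text{and}\qquad \kappa_3^{l-3}\kappa_5,\quad\kappa_3^{l-2}\kappa_4,\quad\kappa_3^{l}\qquad(l=3,5,\dots,j).
\]
Their degrees are $3$, and $3l-4$, $3l-2$, $3l$, so they take each of the values $3,5,\dots,3j$ once. By Lemma~\ref{l:loc}, the corresponding $q_\pi$ are linearly independent. They therefore form a basis of $\mathcal V_{3j}$.

It suffices to treat $q=q_\pi$ in this basis. Take $\lambda_\nu=\epsilon^{-w(\pi)}\gamma_{\pi\nu}/2$ and use \eqref{eq:fF} with $m\ge j+A$. Terms of even weight cancel by parity. By \eqref{eq:dual}, terms of odd weight at most $j$ leave only $q_\pi\phi$. Terms of higher weight are at most $C\epsilon(1+|t|)^C\phi(t)$. The remainder is $O(\epsilon^{A+1})$, which is $O\{\epsilon\phi(t)\}$ for $t^2\le A\log n$.
\end{proof}

Next consider a log-normal study with the positive sign. Solving \eqref{eq:logn} gives $Z=\zeta(T)$, where
\[
\zeta(t)=-\epsilon^{-1}\log\{\cosh(z\epsilon)-(t/z)\sinh(z\epsilon)\},\qquad t<z\coth(z\epsilon).
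\]
The function $\epsilon\zeta$ is analytic in $(\epsilon t,\epsilon^2)$ near the origin. For $|t|\le\log n$ it follows that
\[
\zeta(t)=t+\sum_{l=1}^m\epsilon^l\zeta_l(t)+O\{\epsilon^{m+1}(1+|t|)^{m+2}\},
\]
and this expansion may be differentiated. Here $\zeta_l$ is a polynomial of degree at most $l+1$ with the parity of $l+1$, and $\zeta_1(t)=(t^2-z^2)/2$.

Taylor expansion of $P(T\le t)=\Phi(\zeta(t))$ now gives Assumption~\ref{a:edge} on this range. Indeed, a term $\Phi^{(k)}\zeta_{l_1}\cdots\zeta_{l_k}$ with $\sum l_i=l$ is $\phi$ times a polynomial with the parity of $l-1$ and degree at most $l+2k-1\le3l-1$. Outside this range all tails are smaller than any power of $n$. The moment bound in Assumption~\ref{a:width} holds because $\sigma/S=e^{-\epsilon Z}$. Together with Lemma~\ref{l:loc}, this shows that log-normal studies, and location studies from a fixed finite list of laws, satisfy these conditions with common constants.

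If $\log\sigma$ has density $h$, the density of $(T,\log S)$ in a positive log-normal study is
\[
k_h(t,u)=\phi(\zeta(t))\,\zeta'(t)\,h(u-\epsilon\zeta(t)),
\]
and it is zero for $t\ge z\coth(z\epsilon)$. For the negative sign the density is $k_h(-t,u)$. We use the same notation for signed $h$. If $h$ is smooth and compactly supported, then for $|t|\le\log n$,
\begin{equation}\label{eq:kh}
k_h(t,u)=\phi(t)\big[h(u)+\epsilon\{h(u)q_0(t)-h'(u)t\}+O\{\epsilon^2(1+|t|)^C\}\big],
\end{equation}
where $q_0\phi=(\zeta_1\phi)'$. Since $\zeta_1(z)=0$, we have $q_0\in\mathcal V_3$. For large $n$, the error vanishes for $u$ outside any fixed neighbourhood of the support of $h$.

\subsection{Proof of Theorem~\ref{t:lower}}

Put $d=3j$. Suppose first that $\log\sigma$ has a density $g$, continuous and positive on the bounded open interval $\mathcal I$. We draw the studies at random, from a population that changes with $\theta$ so as to hide as much of the change in $\theta$ as possible.

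\medskip\noindent\textit{Step 1: the population of studies.}
Fix $h\in C_c^\infty(\mathcal I)$, and a non-negative $\bar h\in C_c^\infty(\mathcal I)$ equal to 1 on the support of $h$. The polynomial
\[
q_*(t)=\mu_1\{\psi_d(t)/v_d-t\}
\]
is orthogonal to $\psi_d$, so it lies in $\mathcal V_d$. With the notation of Lemma~\ref{l:span}, put
\[
\Lambda_\nu(u)=g(u)\lambda_\nu(q_*)-h(u)\lambda_\nu(q_0),\qquad \omega=\max\{(n^j/K)^{1/4},1/n\}.
\]
Then $|\Lambda_\nu|\le Cn^{j/2}g$, $\omega\to0$ and $n^{j/2}K^{-1/2}=o(\omega)$.

For fixed $\eta\in\mathbb R$, let $\delta=\eta/\sqrt K$ and $\theta=\delta/\sqrt n$. Draw the type and the value of $\log\sigma$ independently for each study, with the following joint density:
\begin{center}
\begin{tabular}{ll}
location study with law $F_\nu$ $(+)$ or its reflection $(-)$ & $\omega g\pm\delta\Lambda_\nu$,\\
log-normal study with sign $\pm$ & $\omega\bar h^2\pm\delta h/(2\epsilon)$,\\
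Gaussian location study & $g-2N\omega g-2\omega\bar h^2$.
\end{tabular}
\end{center}
For large $n$ these functions are non-negative, and they sum to $g$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the resulting model belongs to $\mathcal E_n$ with probability tending to one.

Averaged over the draw, $(T,\log S)$ has density $p_n+\delta r_n$, where $p_n$ is the density at $\eta=0$ and
\[
r_n(t,u)=\sum_\nu\Lambda_\nu(u)\{f_{F_\nu}(t)-f_{F_\nu}(-t)\}+\frac{k_h(t,u)-k_h(-t,u)}{2\epsilon}.
\]
Observing an interval is equivalent to observing $(W(0),\log S)$, and $W(0)=T+\delta/S$. The observations are therefore independent with common density
\[
p_{n,\eta}=\mathcal T_\delta(p_n+\delta r_n),\qquad\text{where }(\mathcal T_\delta f)(t,u)=f(t-\delta e^{-u},u).
\]
The operators $\mathcal T_\delta$ form a strongly continuous unitary group on $L^2(\mathbb R^2)$, whose norm we write as $\|\cdot\|$. Let $p(t,u)=\phi(t)g(u)$. By construction $p_n$ is even in $t$, and
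\begin{equation}\label{eq:dom}
p_n\ge(1-C\omega)p,\qquad \|\sqrt{p_n}-\sqrt p\|\to0,\qquad |r_n|\le Cn^{j/2}\omega^{-1}p_n.
\end{equation}
Below, a ratio is taken to be zero where its denominator vanishes.

\medskip\noindent\textit{Step 2: the effect of changing the population.}
Let $r(t,u)=\phi(t)\{g(u)q_*(t)-h'(u)t\}$. We claim that
\begin{equation}\label{eq:r}
\|r_n/\sqrt{p_n}-r/\sqrt p\|\to0.
\end{equation}
Take $A=2j+6$. On the region $t^2\le A\log n$, Lemma~\ref{l:span} and \eqref{eq:kh} give $|r_n-r|\le C\epsilon(1+|t|)^Cp$. Here the terms in $q_0$ cancel, and $g$ is bounded below near the support of $h$. By \eqref{eq:dom}, the norm of $(r_n-r)/\sqrt{p_n}$ on this region is $O(\epsilon)$.

On the complementary region, \eqref{eq:dom}, the bound $\omega\ge1/n$ and Assumption~\ref{a:edge} with $m=A$ give
\[
\int_{t^2>A\log n}r_n^2/p_n\le Cn^{j+2}\int_{t^2>A\log n}p_n\le Cn^{j+2-A/2}(\log n)^C\to0.
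\]
The integral of $r^2/p_n\le2r^2/p$ over that region also tends to zero. Finally, $r/\sqrt{p_n}\to r/\sqrt p$ in $L^2$ by dominated convergence, since $p/p_n\le2$ and $p/p_n\to1$ in $p$-probability. This proves \eqref{eq:r}.

\medskip\noindent\textit{Step 3: the effect of the shift.}
Put $D_n=e^{-u}\partial_t\sqrt{p_n}$ and $D=e^{-u}\partial_t\sqrt p=-e^{-u}t\sqrt p/2$. We claim that $\|D_n-D\|\to0$.

By the Cauchy--Schwarz inequality, $4\|D_n\|^2=\int e^{-2u}(\partial_tp_n)^2/p_n$ is at most the sum of the same integrals for the components of $p_n$. The Gaussian component contributes at most $\mu_2=4\|D\|^2$. Each other location component contributes $O(\omega)$, because $a\to1$ and the Fisher information of a standardised sum is at most that of one summand \citep{stam}. For a log-normal component, note that $\zeta'=c_\epsilon e^{\epsilon\zeta}$, where $c_\epsilon=\sinh(z\epsilon)/(z\epsilon)$. Substituting $Z=\zeta(t)$ and $y=u-\epsilon\zeta(t)$ shows that its contribution is
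\[
\omega c_\epsilon^2\int e^{-2y}\,\E\{(\epsilon-Z)\bar h(y)-2\epsilon\bar h'(y)\}^2dy=O(\omega).
\]
Hence $\limsup\|D_n\|\le\|D\|$. By \eqref{eq:dom} and integration by parts against test functions, $D_n\to D$ weakly. The two facts together give strong convergence.

\medskip\noindent\textit{Step 4: local asymptotic normality.}
For $\eta\ne0$,
\[
\frac{\sqrt{p_{n,\eta}}-\sqrt{p_n}}{\delta}=\mathcal T_\delta\,\frac{\sqrt{p_n+\delta r_n}-\sqrt{p_n}}{\delta}-\int_0^1\mathcal T_{\delta y}D_n\,dy.
\]
By \eqref{eq:dom}, $\delta r_n/p_n\to0$ uniformly. Steps 2 and 3 therefore show that the right side converges in $L^2$ to $\ell\sqrt p/2$, where
\[
\ell(t,u)=\frac rp+e^{-u}t=\frac{\mu_1}{v_d}\psi_d(t)+t\Big\{e^{-u}-\mu_1-\frac{h'(u)}{g(u)}\Big\}.
\]
The expression in braces has mean zero under $g$. Thus
\begin{equation}\label{eq:J}
J:=\int\ell^2p=\frac{\mu_1^2}{v_d}+\int\Big\{e^{-u}-\mu_1-\frac{h'(u)}{g(u)}\Big\}^2g(u)\,du.
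\end{equation}

Let $\ell_n=\ell\sqrt{p/p_n}$. Under $p_n$ it has mean zero, being odd in $t$, and variance $J$. Its square is uniformly integrable, because $\ell_n^2p_n=\ell^2p$ and $|\ell_n|\le\sqrt2|\ell|$. So the sum $\Delta_n=K^{-1/2}\sum_i\ell_n(W_i(0),\log S_i)$ converges in distribution to $\mathcal N(0,J)$ at $\eta=0$.

Let $Y_i$ be the value of $\sqrt{p_{n,\eta}/p_n}-1$ at observation $i$. Under $p_n$, we have shown that $\sqrt K\,Y_i-\eta\ell_n/2\to0$ in mean square. Also $K\E Y_i=-K\|\sqrt{p_{n,\eta}}-\sqrt{p_n}\|^2/2\to-\eta^2J/8$. It follows that
\[
\sum Y_i=\frac{\eta\Delta_n}2-\frac{\eta^2J}8+o_P(1),\qquad\sum Y_i^2=\frac{\eta^2J}4+o_P(1),\qquad\max|Y_i|=o_P(1).
\]
The log-likelihood ratio $2\sum\log(1+Y_i)$ thus equals $\eta\Delta_n-\eta^2J/2+o_P(1)$.

\medskip\noindent\textit{Step 5: conclusion.}
We use the H\'ajek--Le Cam minimax theorem \citep[Theorem~3.11.5]{vw}. For experiments $P_{n,\eta}$ with the expansion just obtained, any statistics $\hat\eta_n$ and any $y>0$, it states that
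\[
\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{\eta\in\mathcal H}P_{n,\eta}(|\hat\eta_n-\eta|>y)\ge2\Phi(-y\sqrt J).
\]
Take $\hat\eta_n=\sqrt{nK}\,\hat\theta$ and $y=x\sqrt{v_d}/\mu_1$. Apart from an event of vanishing probability, each $P_{n,\eta}$ is an average of members of $\mathcal E_n$ with $\theta=\eta/\sqrt{nK}$. The upper limit in the theorem is therefore at most $2\Phi(x\sqrt{v_dJ}/\mu_1)-1$.

It remains to choose $h$. Suppose that $f\in L^2(g)$ is orthogonal to $h'/g$ for all $h\in C_c^\infty(\mathcal I)$. Then $\int fh'=0$ for all such $h$, so $f$ is constant on $\mathcal I$. The functions $h'/g$ are thus dense among the mean-zero functions in $L^2(g)$, and the integral in \eqref{eq:J} can be made arbitrarily small. Letting $J\downarrow\mu_1^2/v_d$ gives the bound.

If $\Gamma$ is a point mass, omit the log-normal studies and the coordinate $u$. The same proof applies with $g=1$, $h=\bar h=0$ and $e^{-u}=\mu_1$, and gives $J=\mu_1^2/v_d$. The assertion about confidence sets follows by taking $\hat\theta$ to be the midpoint of the convex hull of the set. \qed

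\subsection{Proof of Theorem~\ref{t:upper}}

We use two simple facts. First, if the supremum norm and total variation of $f$ are at most $V$, integration by parts in Assumption~\ref{a:edge} gives
\begin{equation}\label{eq:bv}
\E f(T_i)=\int f\phi\Big(1+\sum_{l=1}^m\epsilon^lq_{il}\Big)+O(V\epsilon^{m+1}).
\end{equation}
In particular, every moment of $A_i=\min(1+|T_i|,\log n)$ is bounded, and $P(|T_i|>\log n)$ is smaller than any power of $n$.

The second fact is the usual quadratic approximation to EL \citep{owen}. Rescale the values $x_i$ of an estimating function so that $\sum x_i^2=1$, and put $Q=\sum x_i$. By duality, $-2\log\mathcal R=\sup_y2\sum\log(1+yx_i)$. The objective is concave, and for bounded $y$ it equals $2yQ-y^2+O(\max|x_i|)$. Hence, for each fixed $c>0$,
\begin{equation}\label{eq:el}
\min(-2\log\mathcal R,c)-\min(Q^2,c)\to0\quad\text{uniformly as }\max|x_i|\to0.
\end{equation}

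It suffices to work along an arbitrary sequence of models with $\theta=0$. Put $d=3j$ and $\rho=1/\log n$.

\medskip\noindent\textit{Bias.}
Apply \eqref{eq:bv} to the odd function $\psi-\psi_\infty$, with $m=j+2$ and $V=O\{(\log n)^d\}$. The terms of even order vanish. For odd $l\le j$, the polynomial $q_{il}$ has degree at most $d$ and is orthogonal to $\psi_d-\psi_\infty$. Truncation changes these integrals by less than any power of $n$. With Assumption~\ref{a:tail}, this gives
\[
\E\,\psi(T_i)=\E\,\psi_\infty(T_i)+O(\epsilon^{j+2})=O(\epsilon^{j+2})=o(K^{-1/2}).
\]
Also $\E\,\psi(T_i)^2\to v_d$ and $|\psi(T_i)|\le CA_i^d$. By Lyapunov's theorem, $Q_0=(Kv_d)^{-1/2}\sum\psi(T_i)$ converges in distribution to $\mathcal N(0,1)$.

\medskip\noindent\textit{Linearisation.}
Write $\vartheta=\epsilon\delta$, so that $W_i(\vartheta)=T_i-\delta/S_i$. For $(f,k)=(\psi^2,0)$ or $(\psi',1)$,
\[
\sup_{|\delta|\le2\rho}\big|S_i^{-k}f(T_i-\delta/S_i)-\sigma_i^{-k}f(T_i)\big|\le C(\log n)^{2d}|S_i^{-1}-\sigma_i^{-1}|+C\rho A_i^{2d}.
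\]
To see this, first replace $S_i$ by $\sigma_i$ and then $\delta$ by 0. The right side has expectation tending to zero. By \eqref{eq:bv} and Chebyshev's inequality,
\[
K^{-1}\sum\psi(W_i(\vartheta))^2\to v_d,\qquad K^{-1}\sum S_i^{-1}\psi'(W_i(\vartheta))\to\mu_1\E\,\psi_d'(Z)=\mu_1
\]
in probability, uniformly for $|\delta|\le2\rho$. By the mean value theorem, the statistic $Q$ at $\vartheta$ satisfies
\begin{equation}\label{eq:Q}
Q(\vartheta)=Q_0+o_P(1)-\{1+o_P(1)\}\,\vartheta/\se_d
\end{equation}
uniformly on this range. Approximation \eqref{eq:el} applies there too, since $\sup|\psi|/\sqrt K\to0$.

\medskip\noindent\textit{Localisation.}
For some $c>0$ and large $n$,
\[
P(M_i\le\epsilon\rho/2)\ge P\{T_i\le\rho/(4B_0)\}-P(S_i>2\sigma_i)\ge1/2+c\rho,
\]
and likewise $P(M_i\ge-\epsilon\rho/2)\ge1/2+c\rho$. Since $K\rho^2\to\infty$, Hoeffding's inequality gives $|\tilde\theta|\le\epsilon\rho/2$ with probability tending to one. The window defining $\mathcal C_j$ then contains $\{|\delta|\le\rho/2\}$ and lies in $\{|\delta|\le2\rho\}$. Moreover $\se_d=o(\epsilon\rho)$.

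By \eqref{eq:el} and \eqref{eq:Q}, $P(0\in\mathcal C_j)\to1-\beta$, and the supremum and infimum of $\mathcal C_j$ are $\{Q_0\pm z_*+o_P(1)\}\se_d$. In particular, their average is an estimator that attains the bound of Theorem~\ref{t:lower}. \qed

\subsection{Proof of Proposition~\ref{p:ends}}

(a) Put $\bar T_i=T_iI\{|T_i|\le\log n\}$. Whenever $K$ is bounded by a power of $n$, all $T_i$ equal $\bar T_i$ with probability tending to one. By \eqref{eq:bv}, $\E\,\bar T_i=O(\epsilon)$, $\E\,\bar T_i^2\to1$ and $\E\,\bar T_i^4\le C$. By Assumption~\ref{a:width}, $\E|(S_i^{-1}-\sigma_i^{-1})\bar T_i|=O(\epsilon)$. Hence
\[
\sqrt{nK}(\hat\theta-\theta)=\frac{K^{-1/2}\sum S_i^{-1}T_i}{K^{-1}\sum S_i^{-2}}=\frac{K^{-1/2}\sum\sigma_i^{-1}(\bar T_i-\E\,\bar T_i)+o_P(1)}{\mu_2+o_P(1)},
\]
and Lyapunov's theorem applies.

(b) Let $V_K(\eta)=K^{-1/2}\sum\psi_\infty\{W_i(\theta+\eta/\sqrt{nK})\}$, which is non-increasing in $\eta$. The summands of $V_K(0)$ are bounded and have mean exactly zero, so $V_K(0)\to\mathcal N(0,v_\infty)$ in distribution. For fixed $\eta$, the density condition shows that $V_K(\eta)-V_K(0)$ has mean $-\mu_1\eta+o(1)$ and variance $O(K^{-1/2})$. By monotonicity the convergence is uniform on bounded sets. The endpoints of the interval therefore correspond to $\eta=\{V_K(0)\pm z_*\sqrt{v_\infty}\}/\mu_1+o_P(1)$.

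(c) Take Gaussian location studies with $\theta=0$, and move every interval up by $cn^{-(s+1)/2}$. Then $T_i\sim\mathcal N(c\epsilon^s/\sigma_i,1)$. Since $s$ is odd, this model lies in $\mathcal P_n(s)$ for small $c$. Its intervals have the same law as unmoved Gaussian intervals with $\theta=cn^{-(s+1)/2}$. A valid set contains both values of $\theta$ with probability at least $1-2\beta-o(1)$. \qed

\subsection{Proof of Theorem~\ref{t:re}}

(a) Let $X_i=(\bar T_i+\sqrt n\,\xi_i/S_i)/(\sqrt n\,\tau)$, with $\bar T_i$ as above. These variables are independent and have bounded fourth moments. Their variances are at least $\E S_i^{-2}$, which is bounded away from zero. Their means are $O\{1/(n\tau)\}=o(K^{-1/2})$. With probability tending to one,
\[
\frac{W_i(\theta+\eta\tau/\sqrt K)}{\sqrt n\,\tau}=X_i-\frac{\eta}{\sqrt K\,S_i}\qquad\text{for all $i$ and $\eta$.}
\]
Put $v=K^{-1}\sum\E X_i^2$. For fixed $\eta$, \eqref{eq:el} applies with
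\[
Q=v^{-1/2}\Big(K^{-1/2}\sum X_i-\eta\mu_1\Big)+o_P(1).
\]
Taking $\eta=0$ gives the coverage.

The EL set is an interval, being the image of a convex set of weights $(p_i)$ under the continuous map $\sum p_iS_i^{-1}M_i/\sum p_iS_i^{-1}$. It contains the image of the equal weights, which is $\theta+O_P(\tau/\sqrt K)$. For large fixed $\eta$, it excludes both points $\theta\pm\eta\tau/\sqrt K$ with probability close to one. This gives the length.

(b) Let $\gamma=\min(c_0,1)/2$. Let $F$ be the law of $\sqrt\gamma(E-1)+\sqrt{1-\gamma}\,Z$, with $E$ standard exponential and independent of $Z$. This law is admissible, and $\kappa_3=2\gamma^{3/2}$. Its standardised sum is $X=R+\sqrt{1-\gamma}\,Z$, where $R=\sqrt{\gamma/n}\sum_{k=1}^n(E_k-1)$. Let $a$ and $b$ be its constants in \eqref{eq:loc}, and put $v=n\tau^2+(1-\gamma)/a^2$. By \eqref{eq:cf}, $v>1$ for large $n$. Consider two models, both with $\sigma_i=1$.
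\begin{itemize}
\item In the first, the studies are location studies with law $F$, the effects are $\xi_i\sim\mathcal N(0,\tau^2)$, and $\theta=\epsilon b/a$.
\item In the second, the studies are Gaussian location studies, $\sqrt n\,\xi_i$ is distributed as $R/a+\sqrt{v-1}\,Z$, and $\theta=0$.
\end{itemize}
In both models $S_i=1$, and the variables $\sqrt n\,M_i=\sqrt n(\theta+\xi_i)+T_i$ are independent copies of $R/a+\sqrt v\,Z$. The intervals thus have the same joint law.

In the second model, $\sqrt n\,\xi_i$ has variance $n\tau^2+a^{-2}-1=n\tau^2+O(1/n)$ and fourth cumulant $O(1/n)$. By \eqref{eq:cf}, the overall effects differ by $\{1+o(1)\}\gamma^{3/2}|z^2-1|/(3n)$. A set valid in both models contains both effects with probability at least $1-2\beta-o(1)$. Finally, $1/n\gg\tau/\sqrt K$ when $K\gg n^2\tau^2$. \qed

\end{document}
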